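# Correlation Clustering via Deterministic Landmarks: Linear-Time Approximation Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms approximate correlation clustering within a factor below 3/2 in nearly linear time, while the known deterministic algorithms are much slower. We remove the need for randomness. For every fixed $\varepsilon>0$, we give a deterministic $(1.485+\varepsilon)$-approximation that runs in $O(n+m)$ time on a graph with $n$ nodes and $m$ edges, and returns a lower bound with its solution. Linear time is necessary for deterministic algorithms. The same ratio can be maintained deterministically under edge insertions and deletions in constant amortized time. Our main tool is a deterministic replacement for node sampling, which locates the dense parts of a sparse graph in linear time. We use it to solve the cluster linear program approximately, and to derandomize any pivoting method whose analysis charges each cluster to budgets on node pairs.

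## 1 Introduction

Complete unweighted correlation clustering, or *cluster editing*, asks for a partition of a graph that minimizes the number of edges between clusters plus the number of non-edges inside clusters (Bansal et al., 2004). Veldt (2022) asked how well this can be done by algorithms that are fast, deterministic, and able to report a lower bound. He obtained a combinatorial 6-approximation from packings of open wedges, and asked whether a deterministic combinatorial method could match the factor 3 of randomized Pivot. Since then, randomized algorithms have moved far ahead of deterministic ones.

*Randomized algorithms.* Pivot is an expected 3-approximation that runs in linear time (Ailon et al., 2008). Cohen-Addad et al. (2022) broke the factor 2, and Cao et al. (2024) reached $1.485+\varepsilon$ by rounding the *cluster LP*. That ratio was later achieved in randomized sublinear time (Cao et al., 2025a) and in the dynamic setting (Cao et al., 2025b). Better ratios are now known in polynomial time, including 1.387 (García-Soriano & Schohn, 2026) and further improvements by semidefinite programming (arXiv:2612.40007).

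*Deterministic algorithms.* The classical derandomizations solve a linear program with $\Theta(n^3)$ constraints (van Zuylen & Williamson, 2009; Chawla et al., 2015). Veldt's method avoids this program but enumerates open wedges, of which there can be $\Theta(n^3)$. Fischer et al. (2025) obtain a combinatorial $(3+\varepsilon)$-approximation in $\tilde O(n^3)$ time. To our knowledge, no deterministic near-linear-time algorithm was known for any constant factor.

The difficulty is in choosing pivots. In a $d$-regular graph, testing a pivot takes about $d^2$ steps, so linear time allows only $O(n/d)$ tests. Random nodes are good candidates, but a set chosen by a fixed rule may consist entirely of noisy nodes.

**The present work: deterministic linear time via landmarks.** We construct a small set of nodes, called *landmarks*, that estimates common neighborhoods about as well as a random sample. It gives the following results for every fixed $\varepsilon>0$.

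- We give a deterministic $(1.485+\varepsilon)$-approximation in $O(n+m)$ time, and show that deterministic constant-factor algorithms need $\Omega(m)$ time.
- We maintain the same ratio deterministically in a fully dynamic graph, with $O(1)$ amortized time per update.
- We solve the cluster LP up to an additive $\varepsilon m$ in deterministic linear time. This relaxation dominates wedge packings, the strong triadic closure LP, and the canonical LP.
- We reduce any instance to one with $O(\mathit{OPT})$ edges in deterministic linear time, losing a factor $1+\varepsilon$.

The constant 1.485 comes from an inequality of Cao et al. (2024), and we do not improve the best polynomial-time ratio. Our contribution is to turn any inequality of that form into a deterministic linear-time algorithm. Without their inequality, our proofs give the factor $2+\varepsilon$.

## 2 Preliminaries and Related Work

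The graph $G=(V,E)$ is given by adjacency lists on a word RAM. We set isolated nodes aside as singletons, so $n\le 2m$. We write $N(u)$ and $N[u]$ for open and closed neighborhoods, and $\mathrm{vol}(X)=\sum_{u\in X}\deg(u)$. The numbers of edges and non-edges inside $X$ are $e(X)$ and $\bar e(X)$, and $e(X,Y)$ counts edges between disjoint sets. Accuracy parameters are reciprocals of integers, and $O_\varepsilon$ hides factors depending only on $\varepsilon$.

### 2.1 Clustering Objective and the Cluster LP

Let $g(C)=e(C)-\bar e(C)$. A clustering $\mathcal P$ makes
$$\mathrm{cost}(\mathcal P)=m-\sum_{C\in\mathcal P}g(C)$$
mistakes, and $\mathit{OPT}$ is the minimum cost. Removing a node $u$ from $C$ lowers $g(C)$ by at most $\min\{\deg(u),|C|-1\}$.

The cluster LP has a variable $z_S$ for each nonempty $S\subseteq V$:
$$\mathit{LP}=\min\Big\{\,m-\sum_S z_S\,g(S)\ :\ z\ge0,\ \sum_{S\ni u}z_S=1\text{ for all }u\Big\}.\tag{1}$$
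Clearly $\mathit{LP}\le\mathit{OPT}$. With $x_{uv}=1-\sum_{S\ni u,v}z_S$, the objective equals $\sum_{uv\in E}x_{uv}+\sum_{uv\notin E}(1-x_{uv})$.

### 2.2 Budgets for Pivoting

Suppose each node pair has a budget $b_{uv}\ge 0$. For $C\subseteq U\subseteq V$, define
$$\mathrm{gain}_U(C)=\sum_{\substack{\{u,v\}\subseteq U\\ \{u,v\}\cap C\neq\emptyset}}b_{uv}\;-\;e(C,U\setminus C)-\bar e(C).$$
This is the budget released by removing the cluster $C$ from $U$, less the mistakes made. The budgets are *peelable* if every nonempty $U$ contains a nonempty $C$ with $\mathrm{gain}_U(C)\ge0$.

A *budget rule* is a pair of nonnegative functions $(b^+,b^-)$ on $[0,1]$, rational at rational points, with $b^-(1)=0$. It gives budget $b^+(x_{uv})$ to edges and $b^-(x_{uv})$ to non-edges. The rule is peelable if these budgets are peelable for every graph and every feasible solution of (1).

We call $\alpha\ge1$ *attainable* if some finite convex combination of peelable rules is pointwise at most $(\alpha x,\ \alpha(1-x))$.

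One peelable rule is
$$b^+(x)=\frac{2x}{1+x},\qquad b^-(x)=\frac{1-x}{1+x}.\tag{2}$$
To see this, note that the sets meeting a pair have total weight $1+x$. Those splitting it have weight $2x$, and those containing it have weight $1-x$. Hence $\sum_{S:S\cap U\ne\emptyset}z_S\,\mathrm{gain}_U(S\cap U)=0$. So 2 is attainable. The next result improves this constant.

**Theorem 2.1** (Cao et al., 2024). *For $\alpha=1.485$, the following rule is peelable:*
$$b^+(x)=\frac{\alpha}{1-\alpha/2}\cdot\frac{x^2}{1+x},\qquad b^-(x)=\frac{\alpha}{1-\alpha/2}\cdot\frac{(1+2x)(1-x)}{2(1+x)}.\tag{3}$$

Their computer-assisted proof shows that one step of a randomized pivoting procedure has expected cost at most the expected budget released. Combining (2) and (3) with weights $\alpha/2$ and $1-\alpha/2$ gives exactly $(\alpha x,\alpha(1-x))$. Thus 1.485 is attainable.

### 2.3 Dense Subproblems and Related Techniques

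We use the deterministic form of the weak regularity lemma of Frieze & Kannan (1999).

**Theorem 2.2** (Dellamonica et al., 2015). *Given $\gamma>0$ and a graph on $h$ nodes, a deterministic $O_\gamma(h^2)$-time algorithm finds a partition into $O_\gamma(1)$ parts $V_i$, with edge densities $d_{ij}$, such that every node set $X$ satisfies*
$$\Big|2e(X)-\sum_{i,j}d_{ij}|X\cap V_i||X\cap V_j|\Big|\le\gamma h^2.$$

For weights $f_{uv}$ on pairs and prices $\pi_u$ on nodes, let $f(C)$ and $\pi(C)$ be their sums inside $C$. The following consequence is standard.

**Corollary 2.3.** *Fix $\eta>0$ and a finite set $\Omega$ of rationals. Given a set $R$, pair weights in $\Omega$, and arbitrary prices, one can maximize $f(C)-\pi(C)$ over $C\subseteq R$, up to an additive $\eta|R|^2$, in deterministic time $O_{\eta,\Omega}(|R|^2)$.*

Several other ideas come from earlier work. Repeated halving with summable errors is the usual construction of deterministic $\varepsilon$-approximations (Matoušek, 1995). Derandomizing Pivot by choosing a cluster within budget is due to van Zuylen & Williamson (2009). Fixing near-cliques in advance is the preclustering idea of Cohen-Addad et al. (2023). Cao et al. (2025a) solve (1) by updating node prices, and Cao et al. (2025b) obtain dynamic algorithms by rebuilding from the list of mistakes. Our main new ingredient is a halving step that never computes the common neighborhoods it preserves.

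## 3 Finding Dense Sets Without Sampling

Corollary 2.3 is too slow to apply to a whole sparse graph. We therefore find small regions on which to apply it. Proofs for this and later sections are in the appendix.

### 3.1 Algorithmic Landmark Primitive

For a node set $W$, let $c_W(u,v)=|N(u)\cap N(v)\cap W|$.

**Theorem 3.1.** *Let $H$ be a graph with $h$ nodes and maximum degree at most $d\ge1$, and let $0<\eta<1$. In time $O(hd/\eta^3)$, Algorithm 1 finds node sets $U,W$ and a number $1\le q\le d$ such that $|U|\ge(1-\eta)h$,*
$$\sum_{u\in U}|N(u)\cap W|\le\frac{4000h}{\eta^2},\qquad\text{and}\qquad\sum_{u,v\in U}\big(c_{V(H)}(u,v)-q\,c_W(u,v)\big)^2\le\eta^2hd^3 .$$

> **Algorithm 1** Landmarks$(H,d,\eta)$
>
> 1. Sort all adjacency lists by one common node order. Set $U=W=V(H)$.
> 2. Let $J\ge0$ be the least integer with $d/2^J<4000/\eta^2$.
> 3. For $j=0,\dots,J-1$, set $t_j=\min\{j+1,J-j\}$, $\gamma_j=\eta/(4t_j^2)$ and $L_j=4/\gamma_j^3$, and do the following.
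>    - *Trim:* Delete from $U$ each $u$ with $|N(u)\cap W|>d/(2^j\gamma_j)$.
>    - *Block:* For each $u\in U$, cut the sorted list $N(u)\cap W$ into consecutive blocks of length $L_j$, the last possibly shorter. Let $\kappa(w,w')$ count the blocks, over all $u$, that contain both $w$ and $w'$.
>    - *Sign:* For each $w\in W$ in order, choose $\sigma_w=\pm1$ with $\sigma_w\sum_{w'<w}\sigma_{w'}\kappa(w,w')^2\le0$.
>    - *Halve:* Replace $W$ by the sign class that has fewer entries in these lists.
> 4. Return $U$, $W$ and $q=2^J$.

The common order is what makes this work. Two lists with $k$ blocks each have fewer than $2k$ pairs of intersecting blocks, whereas arbitrary blocks could give $k^2$. So it suffices to balance signs among nodes that share a block, and those interactions are cheap to count.

### 3.2 Covering Dense Sets by Regions

Call a set $C$ with $|C|\ge2$ *$\delta$-tight* if

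1. $e(X,C\setminus X)\ge|X||C\setminus X|/3$ for every $X\subseteq C$, and
2. $\deg(u)\le|C|/\delta$ for every $u\in C$.

Each node of a tight set has at least $(|C|-1)/3\ge|C|/6$ neighbors in it. In particular, $\mathrm{vol}(C)\ge|C|^2/6$.

**Theorem 3.2.** *For every $\delta\le1/12$ there is an integer $B=B(\delta)$ and a deterministic $O_\delta(m)$-time algorithm that finds a set $Z$ with $\mathrm{vol}(Z)\le\delta m$ and a list of node sets, called regions, with the following properties.*

1. *Each node lies in at most $B$ regions.*
2. *If $u$ lies in a region $R$, then $|R|/B\le\deg(u)\le B|R|$.*
3. *For every $\delta$-tight $C\subseteq V\setminus Z$, some region $R$ satisfies $|C\setminus R|\le\delta|C|$.*

Properties 1 and 2 give
$$\sum_R|R|^2\le2B^2m,\tag{4}$$
so Corollary 2.3 can be run on all regions in linear total time. Also, the region in property 3 shares a node with $C$, which gives
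$$|C|\ge\delta|R|/B.\tag{5}$$

## 4 Faster Linear Programming Algorithms

### 4.1 Lower Bounds via the Cluster LP

To solve (1), we put prices on nodes and let each region choose a nearly most profitable cluster. We then raise the prices of overused nodes and lower those of unused nodes. A constant number of rounds suffices.

**Theorem 4.1.** *A deterministic $O_\varepsilon(m)$-time algorithm finds a feasible solution of (1) with value at most $\mathit{LP}+\varepsilon m$. The solution is a multiset of clusters, each of weight $1/T$ with $T=O_\varepsilon(1)$. Each cluster containing a node $u$ has size $O_\varepsilon(\deg(u))$.*

### 4.2 Deterministic Pivoting for Peelable Budgets

The next theorem uses only the existence of clusters within budget. It needs no description of the randomized procedure that proves their existence.

**Theorem 4.2.** *Let $A$ be a positive integer. Suppose we are given peelable budgets that are multiples of $1/A$ in $[0,A]$, and each node $u$ lies in at most $A\deg(u)$ pairs of nonzero budget. Given the list of these pairs, Algorithm 2 finds a clustering of cost at most $\sum b_{uv}+\varepsilon m$ in time $O_{\varepsilon,A}(m)$.*

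Set $f_{uv}=2-b_{uv}$ on edges and $f_{uv}=-1-b_{uv}$ on non-edges. Expanding the definition of gain gives
$$\mathrm{gain}_U(C)=f(C)-\sum_{u\in C}D_U(u),\qquad D_U(u)=|N(u)\cap U|-\sum_{v\in U\setminus\{u\}}b_{uv}.\tag{6}$$

> **Algorithm 2** RegionPeel$(G,b,\varepsilon)$
>
> 1. Set $\gamma=\varepsilon/3$ and $\delta=\gamma/24$. Apply Theorem 3.2, and set $\xi=\gamma\delta^2/(36B^2)$.
> 2. Output the nodes of $Z$ as singletons. Set $U=V\setminus Z$, and mark all regions *pending*.
> 3. Maintain the prices $\pi_u=D_U(u)-\gamma\deg(u)$ for $u\in U$. A region $R$ becomes pending again when the absolute price changes in $R$ since its last examination sum to at least $\xi|R|^2$.
> 4. While $U\neq\emptyset$:
>    - If some $u\in U$ has $\pi_u\le0$, output $\{u\}$ and remove it from $U$.
>    - Otherwise, examine a pending region $R$ by maximizing $f(C)-\pi(C)$ over $C\subseteq R\cap U$ up to $\xi|R|^2$. If the value found is at least $\xi|R|^2$, output $C$ and remove it from $U$. If not, $R$ stops being pending.

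**Corollary 4.3.** *Let $\alpha$ be attainable. A deterministic $O_\varepsilon(m)$-time algorithm finds a number $\mathit{LB}$ with $\mathit{LP}-\varepsilon m\le\mathit{LB}\le\mathit{LP}$, and a clustering of cost at most $\alpha\,\mathit{LB}+\varepsilon m$.*

## 5 Linear-Time Approximation Algorithms

### 5.1 From Additive to Multiplicative Error

An error of $\varepsilon m$ is too large when the graph is close to a union of cliques. We handle this by removing near-cliques. Each remaining node keeps the option of joining one of them, and we encode these options with a small number of shared cliques.

**Theorem 5.1.** *A deterministic $O_\varepsilon(m)$-time algorithm computes an integer $c\ge0$ and a graph $G'$ with $O_\varepsilon(\mathit{OPT}(G))$ nodes and edges such that*
$$c+\mathit{OPT}(G')\le(1+\varepsilon)\,\mathit{OPT}(G).$$
*Within the same time bound, any clustering $\mathcal P'$ of $G'$ can be converted into a clustering of $G$ of cost at most $c+\mathrm{cost}(\mathcal P')+\varepsilon\,\mathit{OPT}(G)$.*

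### 5.2 Static Algorithm

Applying Corollary 4.3 to $G'$ gives our main result.

**Theorem 5.2.** *Let $\alpha$ be attainable, for example $\alpha=1.485$. For every $\varepsilon>0$, a deterministic $O_\varepsilon(n+m)$-time algorithm returns a clustering $\mathcal P$ and a number $\mathit{LB}$ with*
$$\mathit{LB}\le\mathit{OPT}\le\mathrm{cost}(\mathcal P)\le(\alpha+\varepsilon)\,\mathit{LB}.$$

The sublinear running times of randomized algorithms cannot be matched.

**Proposition 5.3.** *Any deterministic $\rho$-approximation must read at least $m/(4\rho+4)$ adjacency-list entries on infinitely many inputs, even if all degrees are given.*

### 5.3 Dynamic Algorithm

Given any clustering and its list of mistakes, our algorithm can be run in time proportional to the length of that list. Rebuilding periodically gives the following.

**Theorem 5.4.** *Let $\alpha$ be attainable. Starting from the empty graph, and after $O(n)$ initialization, a deterministic algorithm maintains an $(\alpha+\varepsilon)$-approximate clustering under edge insertions and deletions in $O_\varepsilon(1)$ amortized time per update.*

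## 6 Discussion and Open Questions

We have shown that a ratio below 3/2 for correlation clustering needs neither randomness nor superlinear time. The dependence on $\varepsilon$ is enormous, mainly because of weak regularity. The algorithms are therefore not practical, and we report no experiments. Algorithm 1 alone has only polynomial dependence on its accuracy, and may be useful for selecting pivots in simpler methods.

Any better attainable constant immediately improves Theorems 5.2 and 5.4. We have not verified whether the newer roundings of the cluster LP fit our definition. No attainable constant is below 4/3, by the integrality gap example of Cao et al. (2024). Can a deterministic linear-time algorithm go below that value? It would also be interesting to extend these results to weighted objectives, and to make the dynamic update bound hold in the worst case.

## A Proofs for Landmarks and Regions

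### A.1 Proof of Corollary 2.3

Let $h=|R|$. For each $\omega\in\Omega$, apply Theorem 2.2 to the graph of pairs of weight $\omega$. Take the common refinement of these partitions, and let $k$ be its number of parts. Divide $[0,h]$ into intervals of length $\gamma h/k$. Two sets have the same *type* if, for each part, their intersection sizes lie in the same interval. There are $O_{\gamma,\Omega}(1)$ types.

If $X$ and $X'$ have the same type, changing at most $\gamma h$ nodes makes all their intersection sizes equal. So their edge counts in each of the graphs differ by at most $2\gamma h^2$, and
$$|f(X)-f(X')|\le2\gamma h^2\sum_{\omega\in\Omega}|\omega|.$$
Choose $\gamma$ so that this is at most $\eta h^2$. After sorting each part by price, we can find the cheapest set of each type. We evaluate these sets and return the best. ∎

### A.2 Proof of Theorem 3.1

Let $U_j,W_j$ be the sets at the start of round $j$, and let $s_j=\sum_{u\in U_j}|N(u)\cap W_j|$. The halving step ensures $s_j\le hd/2^j$. For $j=J$ this is the first inequality of the theorem. By Markov's inequality, round $j$ trims at most $\gamma_jh$ nodes. Since
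$$\sum_j\gamma_j\le\frac\eta2\sum_{t\ge1}t^{-2}<\eta,$$
we have $|U|\ge(1-\eta)h$. The choice of $J$ gives $q\le d$.

*Counting blocks.* Consider a round $j<J$. Minimality of $J$ gives $d/2^J\ge2000/\eta^2$. Using $t^4\le21\cdot2^t$ for positive integers $t$, we get
$$d/2^j\ge2000\cdot2^{t_j}/\eta^2\ge64t_j^4/\eta^2=\gamma_jL_j.$$
So after trimming, the number of blocks in each list is at most
$$\Big\lceil\frac{d}{2^j\gamma_jL_j}\Big\rceil\le\frac{2d}{2^j\gamma_jL_j}=\frac{d\gamma_j^2}{2^{j+1}}=:k_j.$$

*Error in one round.* For $u,v\in U_{j+1}$, let
$$\Delta_j(u,v)=2^{j+1}c_{W_{j+1}}(u,v)-2^jc_{W_j}(u,v)=\pm2^j\sum_{w\in N(u)\cap N(v)\cap W_j}\sigma_w .$$
As $w$ runs through this common neighborhood in order, its block index is nondecreasing in both lists. Hence fewer than $2k_j$ pairs $(I,I')$, with $I$ a block of $u$ and $I'$ a block of $v$, have nonempty intersection. By Cauchy–Schwarz,
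$$\Delta_j(u,v)^2\le4^j\cdot2k_j\sum_{I,I'}\Big(\sum_{w\in I\cap I'}\sigma_w\Big)^2.$$
Sum over all ordered pairs $(u,v)$, including $u=v$, and expand the squares. The product $\sigma_w\sigma_{w'}$ appears once for each ordered pair of blocks that both contain $w$ and $w'$, that is, $\kappa(w,w')^2$ times. By the choice of signs, the terms with $w\ne w'$ have nonpositive sum. Also $\kappa(w,w)\le d$ and $\sum_w\kappa(w,w)\le s_j$. Therefore
$$\sum_{u,v}\Delta_j(u,v)^2\le4^j\cdot2k_j\cdot d\,s_j\le\gamma_j^2hd^3.$$
On $U_J\times U_J$, the matrices $\Delta_j$ sum to $q\,c_W-c_{V(H)}$. The triangle inequality for the Frobenius norm proves the second inequality.

*Running time.* Radix sorting takes $O(hd)$ time. For each $w$, we compute all nonzero $\kappa(w,w')$ by scanning the blocks containing $w$, using a scratch array. Round $j$ thus takes $O(h+s_jL_j)$ time. Since $L_j=O((j+1)^6/\eta^3)$ and $J=O(\log d)$, the total is $O(hd/\eta^3)$. ∎

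### A.3 Proof of Theorem 3.2

Set $\eta=\delta^4/50000$, $\Lambda=4000/\eta^3$ and $\beta=\delta^3/(288\Lambda)$. For each power of two $d\ge1$, let
$$V_d=\{u:\delta d/12\le\deg(u)\le d\}.$$
Each node lies in $O_\delta(1)$ of these sets. Summing a geometric series for each node gives $\sum_dd|V_d|\le48m/\delta$.

*Construction.* Apply Theorem 3.1 to each nonempty $G[V_d]$, obtaining $U,W,q$. Let $Z_d$ consist of $V_d\setminus U$, together with all $u\in U$ such that
$$|N(u)\cap W|>\Lambda\qquad\text{or}\qquad\sum_{v\in U}\big(c_{V_d}(u,v)-q\,c_W(u,v)\big)^2>\eta d^3.$$
By Markov's inequality, $|Z_d|\le3\eta|V_d|$. So $Z=\bigcup_dZ_d$ has volume at most $144\eta m/\delta\le\delta m$.

The *star* of $w\in W$ is $S_w=N(w)\cap(V_d\setminus Z_d)$. Keep only stars of size at least $\beta d$. *Link* two stars if at least $\beta^2d^2/12$ ordered pairs in $S_w\times S_{w'}$ are edges. For each star, form a region by taking the union of all stars within link distance $1/\beta$ of it.

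Stars have at most $d$ nodes, and each node is in at most $\Lambda$ stars. So each star has at most $12\Lambda/\beta^2$ links. It follows that each region is a union of $O_\delta(1)$ stars, each star is used in $O_\delta(1)$ regions, and each region has size between $\beta d$ and $O_\delta(d)$. This proves properties 1 and 2.

We find the links by scanning the edges at the nodes of each star. The time is $O_\delta(d|V_d|)$ for each $d$, and $O_\delta(m)$ in total.

*Large subsets meet a star.* Let $C\subseteq V\setminus Z$ be $\delta$-tight, and choose $d$ with $|C|/\delta\le d<2|C|/\delta$. Then $C\subseteq V_d\setminus Z_d$. We claim that every $Y\subseteq C$ with $|Y|\ge\delta|C|$ has at least $\beta d$ nodes in a single star.

Each node of $Y$ has at least $|C|/6$ neighbors in $C$. By Cauchy–Schwarz,
$$\sum_{u,v\in Y}c_{V_d}(u,v)\ge\sum_{w\in C}|N(w)\cap Y|^2\ge\frac{|Y|^2|C|}{36}\ge\frac{\delta|Y|^2d}{72}.$$
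Since $Y$ avoids $Z_d$ and $|Y|\ge\delta^2d/2$, replacing $c_{V_d}$ by $q\,c_W$ changes this sum by at most
$$|Y|\sqrt{|Y|\eta d^3}\le|Y|^2d\,\frac{\sqrt{2\eta}}{\delta}\le\frac{\delta|Y|^2d}{144}.$$
As $q\le d$, we obtain $\sum_{w\in W}|S_w\cap Y|^2\ge\delta|Y|^2/144$. Also $\sum_{w\in W}|S_w\cap Y|\le\Lambda|Y|$. Thus some $w$ has $|S_w\cap Y|\ge\delta|Y|/(144\Lambda)\ge\beta d$. This star was kept, which proves the claim.

*Checking property 3.* Apply the claim repeatedly to the uncovered part of $C$. This gives disjoint pieces $X_1,\dots,X_t$ in distinct stars, each of size at least $\beta d$, that leave fewer than $\delta|C|$ nodes uncovered. Since $|C|\le d$, we have $t\le1/\beta$.

Divide the pieces into two nonempty groups with unions $X$ and $X'$, where $|X|\le|X'|$. Tightness gives $e(X,C\setminus X)\ge|X||C|/6$. At most $|X||C|/12$ of these edges go to uncovered nodes, so $e(X,X')\ge|X||X'|/12$. Hence some two pieces on opposite sides have edge density at least $1/12$, and their stars are linked. The $t$ stars are therefore connected by links, and one region contains all of them. ∎

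## B Proofs for Approximation Algorithms

### B.1 Proof of Theorem 4.1

Apply Theorem 3.2 with $\delta=\varepsilon/16$. Let $M=2B/\delta$ and $\Gamma=m-\mathit{LP}$.

*Moving an optimal solution into regions.* Take an optimal solution $z$, and process each set $S$ in its support as follows. First delete $S\cap Z$. Then apply these operations for as long as possible:

- Split a piece along a cut of edge density below $1/3$. This increases the total of $g$.
- Delete from a piece $C$ a node $u$ with $\deg(u)>|C|/\delta$. This loses at most $\delta\deg(u)$.
- Discard a piece with at most one node.

The remaining pieces are $\delta$-tight. Replace each piece $C$ by $C\cap R$, for a region $R$ given by property 3, and assign it to $R$. This loses at most $\delta|C|^2\le6\delta\,\mathrm{vol}(C)$. The total loss for $S$ is at most $\mathrm{vol}(S\cap Z)+6\delta\,\mathrm{vol}(S)$.

Give each piece the weight $z_S$. Every node is covered with weight at most 1, and the weighted total of $g$ is at least $\Gamma-13\delta m$. By (5), a piece assigned to $R$ has size at least $\delta|R|/(2B)$. So the pieces assigned to $R$ have total weight at most $M$. It follows that all prices $\pi\ge0$ satisfy
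$$\pi(V)+M\sum_R\max_{C\subseteq R}\big(g(C)-\pi(C)\big)\ge\Gamma-13\delta m.\tag{7}$$
Here we used that each maximum is nonnegative, because $C=\emptyset$ is allowed.

*Updating prices.* We use online gradient ascent (Zinkevich, 2003). Let $T=(MB/\delta)^2$, $\tau=\delta/(MB)^2$ and $p^1_u=0$. In round $t=1,\dots,T$, set $\pi_u=p_u^t\deg(u)$. Use Corollary 2.3 to find sets $C_R^t$ attaining the maxima in (7) up to $\delta|R|^2/(2MB^2)$. Put
$$a_u^t=M\,|\{R:u\in C_R^t\}|-1,$$
and let $p_u^{t+1}$ be the point of $[0,1]$ nearest to $p^t_u+\tau a_u^t$. By (4), each round takes $O_\delta(m)$ time. By (4) and (7),
$$M\sum_Rg(C_R^t)\ge\Gamma-14\delta m+\sum_u\deg(u)\,p_u^ta_u^t.\tag{8}$$

Since $|a_u^t|\le MB$, every $p\in[0,1]$ satisfies
$$(p_u^{t+1}-p)^2\le(p_u^t-p)^2+2\tau(p_u^t-p)a_u^t+\tau^2(MB)^2.$$
Summing over $t$ gives
$$\sum_t(p-p_u^t)a_u^t\le\frac1{2\tau}+\frac{\tau T(MB)^2}2=\delta T.$$
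Let $y_u=\max\{0,\sum_ta_u^t\}$. Taking $p=0$ or $p=1$ shows that $\sum_tp_u^ta_u^t\ge y_u-\delta T$.

*Restoring feasibility.* Form a multiset with $M$ copies of each $C_R^t$. By (8), its total of $g$ is at least
$$T(\Gamma-16\delta m)+\sum_u\deg(u)\,y_u.$$
Node $u$ occurs $T+\sum_ta_u^t$ times. Delete $y_u$ of its occurrences, losing at most $\deg(u)y_u$. Then discard empty sets, and add singletons until every node occurs exactly $T$ times. With weights $1/T$, this is a feasible solution of value at most $\mathit{LP}+16\delta m$. Each cluster is a singleton or lies in a region, so property 2 gives the size bound. ∎

### B.2 Proof of Theorem 4.2

*Cost.* Every cluster output in the loop has $f(C)-\pi(C)\ge0$. By (6), this means $\mathrm{gain}_U(C)\ge-\gamma\,\mathrm{vol}(C)$. Each pair releases its budget at most once, and the singletons in $Z$ cause at most $\mathrm{vol}(Z)$ mistakes. The total cost is at most
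$$\sum b_{uv}+2\gamma m+\delta m\le\sum b_{uv}+\varepsilon m.$$

*A pending region exists when needed.* Suppose $U\ne\emptyset$ and all prices are positive. By peelability, there is an inclusion-minimal nonempty $C\subseteq U$ with $\mathrm{gain}_U(C)\ge0$. Positive prices imply $|C|\ge2$. We show that $C$ is $\delta$-tight.

For a nontrivial bipartition $(X,Y)$ of $C$, minimality and (6) give
$$\sum_{u\in X,\,v\in Y}f_{uv}=\mathrm{gain}_U(C)-\mathrm{gain}_U(X)-\mathrm{gain}_U(Y)>0.$$
We have $f\le2$ on edges and $f\le-1$ on non-edges, so $e(X,Y)>|X||Y|/3$.

For $u\in C$, minimality also gives $\mathrm{gain}_U(C)>\mathrm{gain}_U(C\setminus\{u\})$. Hence
$$\gamma\deg(u)<D_U(u)<\sum_{v\in C\setminus\{u\}}f_{uv}<2|C|,$$
and so $\deg(u)\le|C|/\delta$. Thus $C$ is tight.

Let $R$ be a region with $|C\setminus R|\le\delta|C|$. We have $f(C)-\pi(C)\ge\gamma\,\mathrm{vol}(C)\ge\gamma|C|^2/6$. Since prices are positive, deleting a node lowers this quantity by at most $2|C|$. Using (5),
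$$f(C\cap R)-\pi(C\cap R)\ge\Big(\frac\gamma6-2\delta\Big)|C|^2=\frac{\gamma|C|^2}{12}\ge3\xi|R|^2.$$
Suppose $R$ is not pending. At its last examination, every available subset had value below $2\xi|R|^2$. Since then $U$ has only shrunk, and the prices in $R$ have changed by less than $\xi|R|^2$ in total. This contradicts the last display, so $R$ is pending.

*Running time.* Removing a node $v$ changes at most $(A+1)\deg(v)$ prices, and each affects at most $B$ regions. So all updates take $O_{\varepsilon,A}(m)$ time.

An examination of $R$ takes $O_{\varepsilon,A}(|R|^2)$ time, including the time to build its matrix, because $\mathrm{vol}(R)\le B|R|^2$. A successful examination has $|C|^2\ge f(C)\ge\xi|R|^2$, so each region has at most $\xi^{-1/2}$ of them. The price of $u$ changes by at most $(1+A^2)\deg(u)$ over the whole run, so $R$ becomes pending again at most $(1+A^2)B/\xi$ times. Each region is therefore examined $O_{\varepsilon,A}(1)$ times, and (4) completes the proof. ∎

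### B.3 Proof of Corollary 4.3

Apply Theorem 4.1 with accuracy $\varepsilon'\le\varepsilon/(\alpha+1)$, and let $\zeta$ be the value of the solution. Set $\mathit{LB}=\zeta-\varepsilon'm$. Each $x_{uv}$ is a multiple of $1/T$. Each node $u$ has $x_{uv}<1$ for only $O_\varepsilon(\deg(u))$ nodes $v$, and we find them by scanning the $T$ clusters that contain $u$.

So each peelable rule in the definition of attainability gives budgets that satisfy Theorem 4.2 for some $A=O_\varepsilon(1)$. Run Algorithm 2 with accuracy $\varepsilon'$ for each rule, and keep the best clustering. Its cost is at most $\alpha\zeta+\varepsilon'm\le\alpha\,\mathit{LB}+\varepsilon m$. ∎

### B.4 Proof of Theorem 5.1

Let $\delta=\varepsilon/320$, and write $\mathit{OPT}=\mathit{OPT}(G)$. Degrees and volumes refer to $G$. Call a nonempty set $K$ an *atom* if

- (A1) $|N[u]\triangle K|\le|K|/10$ for all $u\in K$;
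- (A2) $|N[w]\triangle K|\ge|K|/30$ for all $w\notin K$;
- (A3) $\partial_K:=e(K,V\setminus K)\le\delta|K|^2$.

**Lemma B.1.** *Fix an optimal clustering and a family of disjoint atoms. Each atom $K$ lies in a cluster $K\cup O_K$, where $O_K$ avoids all the atoms and $|O_K|\le2\partial_K/|K|$. Moreover, $\partial:=\sum_K\partial_K\le80\,\mathit{OPT}$.*

*Proof.* For $u\in K$, let $i_u=|K\setminus N[u]|$ and $o_u=|N(u)\setminus K|$. Then $i_u+o_u\le|K|/10$.

Suppose every cluster contains at most $3|K|/4$ nodes of $K$. Then making $K$ a cluster of its own raises the total of $g$ by at least
$$\sum_{u\in K}\Big(\tfrac12\big(|K|/4-2i_u\big)-o_u\Big)>0,$$
a contradiction. So some cluster has the form $K_1\cup O$, with $K_1\subseteq K$, $O\cap K=\emptyset$ and $|K_1|>3|K|/4$.

Separating $O$ from $K_1$ cannot help, so $\partial_K\ge|K_1||O|/2$. In particular, $|O|\le3\delta|K|$. Moving a node $u\in K\setminus K_1$ into this cluster would raise the total of $g$ by at least
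$$(|K_1|-2i_u-|O|)-(|K|/4+o_u)>0.$$
Hence $K_1=K$ and $|O|\le2\partial_K/|K|\le2\delta|K|$. Two atoms cannot share a cluster, since each would be smaller than the other.

By (A2), each $w\in O_K$ is incident to at least $|K|/30-2\delta|K|\ge|K|/40$ mistakes, and it has at most $|K|$ edges to $K$. Every other edge leaving $K$ is a mistake at a node of $K$. Each mistake has two endpoints, so $\partial\le40\cdot2\,\mathit{OPT}$. ∎

**Lemma B.2.** *In deterministic time $O_\delta(m)$, one can find disjoint atoms such that the set $U$ of remaining nodes has $\mathrm{vol}(U)=O_\delta(\mathit{OPT})$.*

*Proof.* Let $\theta=\delta/50$. For a nonempty set $C$, define
$$\mu(C)=\sum_{u\in C}|N[u]\triangle C|=2\bar e(C)+e(C,V\setminus C).$$
Call $C$ *clean* if $\mu(C)\le\theta|C|^2$. In that case let
$$K(C)=\{u\in V:|N[u]\triangle C|\le|C|/20\}.$$

We claim that $K=K(C)$ is an atom. Markov's inequality gives $|C\setminus K|\le20\theta|C|$. A node of $K\setminus C$ has at least $0.95|C|$ edges to $C$, so $|K\setminus C|\le2\theta|C|$. Thus $|K\triangle C|\le0.002|C|$, which implies (A1) and (A2). An edge leaving $K$ either leaves $C$, joins $C\cap K$ to $C\setminus K$, or has an endpoint in $K\setminus C$. Hence $\partial_K\le(1+20+2.1)\theta|C|^2\le\delta|K|^2$, which is (A3).

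Start with $U=V$, and repeat the following round. Apply Corollary 4.3 to $G[U]$ with $\alpha=2$ and accuracy $\theta/8$, obtaining a clustering $\mathcal P$. Record $K(C)$ for each clean $C\in\mathcal P$, and remove these atoms to get a set $U'$. Stop if $U'$ is empty or $\mathrm{vol}(U')>\mathrm{vol}(U)/2$. Otherwise continue with $U'$.

The recorded atoms are disjoint. Indeed, for disjoint nonempty sets $X$ and $Y$, no node $u$ satisfies both $|N[u]\triangle X|\le|X|/10$ and $|N[u]\triangle Y|\le|Y|/10$. We apply this to two clean clusters, and to a clean cluster and an earlier atom.

Each $K(C)$ is found by scanning the adjacency lists of $C$. So a round takes $O_\delta(\mathrm{vol}(U))$ time, and these times decrease geometrically.

For $u\in C$ we have $\deg(u)\le|C|+|N[u]\triangle C|$. So an unclean cluster has volume at most $(1+1/\theta)\mu(C)$, and a clean cluster has $\mathrm{vol}(C\setminus K(C))\le21\mu(C)$. Therefore
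$$\mathrm{vol}(U')\le\frac2\theta\sum_{C\in\mathcal P}\mu(C).\tag{9}$$
Using Lemma B.1 and $\mathit{OPT}(G[U])\le\mathit{OPT}$,
$$\sum_{C\in\mathcal P}\mu(C)=2\,\mathrm{cost}(\mathcal P)+e(U,V\setminus U)\le84\,\mathit{OPT}+\frac\theta8\mathrm{vol}(U).$$
Hence $\mathrm{vol}(U')\le168\,\mathit{OPT}/\theta+\mathrm{vol}(U)/4$. If the volume fails to halve, then $\mathrm{vol}(U)\le672\,\mathit{OPT}/\theta$. ∎

We now prove the theorem, using the atoms and the set $U$ from Lemma B.2.

*Replacing atoms by rewards.* For $w\in U$, let $r(w)$ be the maximum of 0 and the numbers $2|N(w)\cap K|-|K|$ over the atoms $K$. Then $r(U)\le e(U,V\setminus U)\le\partial$. A *partial clustering* $\mathcal Q$ is a family of disjoint subsets of $U$. Its value is
$$\mathrm{val}(\mathcal Q)=\sum_{C\in\mathcal Q}g(C)+\sum_{w\text{ uncovered}}r(w).$$
Let $\mathcal Q^*$ have maximum value, and let $c_0=m-\sum_Kg(K)$.

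For $O\subseteq U$,
$$g(K\cup O)=g(K)+g(O)+\sum_{w\in O}\big(2|N(w)\cap K|-|K|\big).$$
If $|O|\le2\partial_K/|K|$, then (A3) gives $|g(O)|\le|O|^2/2\le2\delta\partial_K$. Taking the clusters of an optimal solution that contain no atom, and using Lemma B.1, we get
$$c_0-\mathrm{val}(\mathcal Q^*)\le\mathit{OPT}+2\delta\partial.\tag{10}$$
Conversely, given $\mathcal Q$, send each uncovered node of positive reward to its best atom. Make the other uncovered nodes singletons. A node sent to $K$ has more than $|K|/2$ neighbors there, so $K$ receives at most $2\partial_K/|K|$ nodes. The resulting clustering $\mathcal P$ of $G$ satisfies
$$\mathrm{cost}(\mathcal P)\le c_0-\mathrm{val}(\mathcal Q)+2\delta\partial.\tag{11}$$

Every $C\in\mathcal Q^*$ has $g(C)\ge0$, so $|C|-1\le2\sqrt{e(U)}$. Thus $\mathcal Q^*$ covers no node whose reward exceeds $2\sqrt{e(U)}$. Let $U_0$ be the set of such nodes, and let $U_1=U\setminus U_0$.

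*Replacing rewards by shared cliques.* Set $\rho_0=1$ and $\rho_{i+1}=\lceil(1+\delta)\rho_i\rceil$. Round each positive reward in $U_1$ down to some $\rho_i$, and leave zero rewards unchanged. Call the rounded rewards $r'$. Then $0\le r-r'\le\delta r$.

For each level $\rho$, divide the nodes with $r'=\rho$ into groups of size $\lceil\delta\rho\rceil$, allowing one smaller group. Form $G'$ from $G[U_1]$ by adding, for each group, a new $\rho$-clique joined to every node of the group.

The cliques of full groups have at most $r(U)/\delta$ edges in total. The other cliques have $O(e(U)/\delta)$ edges, because their sizes grow geometrically and are at most $2\sqrt{e(U)}$. There are $r'(U_1)$ edges between groups and cliques. So $G'$ has size $O_\delta(\mathrm{vol}(U))=O_\delta(\mathit{OPT})$.

Let $\mathrm{val}'$ be the value of a partial clustering of $U_1$ under the rewards $r'$. Then
$$0\le\mathrm{val}(\mathcal Q)-r(U_0)-\mathrm{val}'(\mathcal Q)\le\delta\partial.\tag{12}$$
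Set $c_1=e(U_1)+r'(U_1)$ and $c=c_0-r(U_0)-c_1$. We have $c\ge0$, because $c_0\ge e(U)+e(U,V\setminus U)\ge e(U)+r(U)$. The graph $G'$ has $c_1+\sum\binom\rho2$ edges, where the sum is over the new cliques.

*Bounding the optimum of $G'$.* Extend $\mathcal Q^*$ by clustering each new clique with the uncovered nodes of its group, and making all remaining nodes singletons. A node at level $\rho$ shares its group with at most $\delta\rho$ others. Hence
$$\mathit{OPT}(G')\le c_1-\mathrm{val}'(\mathcal Q^*)+\delta\partial.$$
With (10), (12) and Lemma B.1, this gives
$$c+\mathit{OPT}(G')\le\mathit{OPT}+4\delta\partial\le(1+\varepsilon)\mathit{OPT}.$$

*Converting a solution.* Let $\mathcal P'$ be a clustering of $G'$, and let $\mathcal Q$ start as its restriction to $U_1$. Consider a new $\rho$-clique $Y$ with group $X$. Suppose cluster $i$ of $\mathcal P'$ has $y_i$ nodes of $Y$, $x_i$ nodes of $X$, and $o_i$ other nodes of $U_1$. Let $t=\max\{0,\max_i(x_i-o_i)\}$. The pairs inside $Y$ and between $Y$ and $U_1$ contribute
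$$\sum_i\Big(\binom{y_i}2+y_i(x_i-o_i)\Big)\le\binom\rho2+\rho t$$
to the total of $g$. Pairs between different new cliques contribute at most zero.

If $t>0$, choose a cluster $i$ attaining it, and uncover its $x_i$ nodes of $X$. This earns reward $\rho x_i\ge\rho t$. Since $o_i\le x_i-1\le\delta\rho$, it lowers $g$ by at most $2\delta\rho x_i$. After doing this for every group, we have
$$c_1-\mathrm{val}'(\mathcal Q)\le\mathrm{cost}(\mathcal P')+2\delta\partial.$$
By (11) and (12), we obtain a clustering of $G$ of cost at most
$$c+\mathrm{cost}(\mathcal P')+4\delta\partial\le c+\mathrm{cost}(\mathcal P')+\varepsilon\,\mathit{OPT}.$$

Once the atoms are known, building $G'$ and converting a solution take $O_\delta(\mathrm{vol}(U))$ time. Computing $c$ takes $O(m)$ time. ∎

### B.5 Proof of Theorem 5.2

Apply Theorem 5.1 with accuracy $\varepsilon'$. The graph $G'$ has at most $\lambda\,\mathit{OPT}$ edges, for a constant $\lambda=\lambda(\varepsilon')$. Apply Corollary 4.3 to $G'$ with accuracy $\varepsilon'/\lambda$. It gives $\mathit{LB}'\le\mathit{OPT}(G')$ and a clustering of cost at most $\alpha\,\mathit{LB}'+\varepsilon'\mathit{OPT}$.

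Convert this into a clustering $\mathcal P$ of $G$, and set $\mathit{LB}=(c+\mathit{LB}')/(1+\varepsilon')\le\mathit{OPT}$. Since $c\ge0$ and $\alpha\ge1$,
$$\mathrm{cost}(\mathcal P)\le c+\alpha\,\mathit{LB}'+2\varepsilon'\mathit{OPT}\le\alpha(1+\varepsilon')\mathit{LB}+2\varepsilon'\,\mathrm{cost}(\mathcal P).$$
Choosing $\varepsilon'$ with $\alpha(1+\varepsilon')/(1-2\varepsilon')\le\alpha+\varepsilon$ completes the proof. ∎

### B.6 Proof of Proposition 5.3

Take two disjoint cliques, $\{a_i,a_i':i\le h\}$ and $\{b_i,b_i':i\le h\}$. Here $m<4h^2$ and $\mathit{OPT}=0$, so the algorithm must output these cliques. Suppose it reads $t$ list entries.

For each $(i,j)$, define a *switch* that replaces the edges $a_ia_j'$ and $b_ib_j'$ by $a_ib_j'$ and $b_ia_j'$. A switch preserves degrees and overwrites four list entries, and different switches use different entries. Performing all $h^2$ switches gives another union of two cliques.

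Perform every switch whose entries were not read. At most $t$ switches are omitted, so the new graph has $\mathit{OPT}\le4t$. The algorithm returns the same clustering as before, which now costs at least $4(h^2-t)$. Therefore $t\ge h^2/(\rho+1)\ge m/(4\rho+4)$. ∎

### B.7 Proof of Theorem 5.4

We store the clustering as linked lists with sizes and node labels, together with its list $\mathcal D$ of mistakes. These determine the graph. If $u$ lies in cluster $C(u)$ and has mistakes with the nodes $\mathcal D(u)$, then $N[u]=C(u)\triangle\mathcal D(u)$. So we can list $N[u]$ in $O(1+\deg(u)+|\mathcal D(u)|)$ time.

Updates are appended to a log. Each update toggles the membership of one pair in $\mathcal D$. At a rebuild, we merge the log into $\mathcal D$ in linear time, by bucketing pairs in reusable arrays of length $n$.

*Rebuilding in time $O_\varepsilon(1+|\mathcal D|)$.* A node of degree zero in a nonsingleton cluster appears in $\mathcal D$, and we first make it a singleton. Clusters not touched by $\mathcal D$ are isolated cliques. We leave them unchanged, which does not affect the optimum.

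On the rest of the graph, run the first round of Lemma B.2 with the current clustering as $\mathcal P$. Both $\mu(C)$ and $K(C)\triangle C$ can be computed from the mistakes at $C$ and the degrees of their endpoints. These degrees are determined by $\mathcal D$ and the cluster sizes. So this round takes $O(|\mathcal D|)$ time. By (9), the set $U'$ that it leaves has volume at most $4|\mathcal D|/\theta$.

Now run the rounds of Lemma B.2 starting from $U'$, followed by the rest of the static algorithm. We omit the computation of $c$ and $\mathit{LB}$. These steps read only adjacency lists of nodes in $U'$, and take $O_\varepsilon(\mathrm{vol}(U'))$ time.

The only nodes that change cluster are those in $U'$ and those in the sets $K(C)\setminus C$ of the first round. A node of the second kind has degree at most $2|\mathcal D(u)|$. So the moved nodes have total volume $O_\varepsilon(|\mathcal D|)$. Pairs of unmoved nodes keep their status. We recompute the mistakes at each moved node in time linear in its degree and its numbers of old and new mistakes. The new cost is $O(\mathit{OPT})=O(|\mathcal D|)$, which proves the time bound.

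*Schedule.* Rebuild with accuracy $\varepsilon'$. If the resulting cost is $k$, rebuild again after $\lfloor\varepsilon'k\rfloor+1$ updates. That rebuild takes $O_{\varepsilon'}(k+1)$ time, so the amortized time per update is $O_{\varepsilon'}(1)$.

An update changes both the current cost and the optimum by at most one. Between rebuilds, the cost is therefore at most $(1+\varepsilon')k$, and the optimum is at least $k/(\alpha+\varepsilon')-\varepsilon'k$. For small enough $\varepsilon'$, the cost is at most $\alpha+\varepsilon$ times the optimum. ∎
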